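# No Estimator of the Elastic Mean Shape Is Consistent at Every Law with a Unique Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape-preserving treatment effects are built on the mean shape of a law of curves, its Fréchet mean for the elastic distance. Chabassier, Olivier, Josse and Scornet prove that this shape exists under an attainment assumption on the registrations, assume that it is unique, and leave consistency open. Their assumption is restrictive, so one would like to require only that the mean shape exist and be unique. We prove that consistent estimation is then impossible. For every estimator, there is a law on smooth real-valued curves of uniformly bounded total variation that has exactly one mean shape, and at which the estimator is inconsistent. This holds with exactly observed curves, in a randomised trial, and for a single real feature of the shape. The law depends on the estimator, and its curves have no common bound on their number of extrema. Under the original assumptions, by contrast, the estimator that searches the prescribed family of warps is consistent.

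## 1 Introduction

The target of a causal analysis must be well defined, determined by the law of the observed data, and recoverable from a large sample. For the average treatment effect in a randomised trial, the law of large numbers settles the last requirement.

When the outcome is a curve, pointwise averages blur features that occur at different times in different patients. Chabassier et al. (2026) therefore define treatment effects through the *phase-centered elastic mean* of Srivastava et al. (2011). The first of its three steps computes a *mean shape*, which minimises the expected squared elastic distance. They prove existence under an attainment assumption, assume uniqueness, and identify the resulting populational and local effects. They also note that their attainment assumption fails for noisy curves and for mixtures of patterns, and they list consistency as an open question.

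This suggests an improvement: drop the attainment assumption, suppose only that the mean shape exists and is unique, and prove consistency. The general theory is encouraging. Limits of sample Fréchet means are population means (Ziezold, 1977). Uniqueness implies consistency in proper metric spaces, uniformly convex Banach spaces, Hadamard spaces and Euclidean Wasserstein spaces (see Jaffe, 2026). For elastic shapes, Raykov et al. (2026) obtain consistency after restricting the candidate means to a Sobolev ball.

The closest negative results are of a different kind. Hundrieser et al. (2026) prove lower bounds on the *worst-case* error near laws with several means, and Huckemann and Lytchak (2026) show that such laws are dense in many finite-dimensional spaces. In those spaces, the sample mean still converges at each fixed law with a unique mean. Tavakoli (2026) gives a law with no mean on a Hilbert sphere. The obstruction found here concerns a fixed law, a mean that exists and is unique, and an arbitrary estimator.

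**Contributions.**

- **We prove that existence and uniqueness do not suffice for estimation.** No estimator is consistent at all laws of smooth curves with total variation at most 13 and a unique mean shape (Theorem 1).
- **We transfer this bound to causal inference.** It holds for the mean shapes behind the populational and local effects, even under randomisation (Corollary 2).
- **We show what the attainment assumption provides.** Together with uniqueness and a moment condition, it restores consistency, by a standard argument (Proposition 3).

## 2 Background: the mean shape of a law

### 2.1 The shape space

Curves are absolutely continuous functions $f:[0,1]\to\mathbb R$, with square-root slope function $q_f=\operatorname{sign}(\dot f)|\dot f|^{1/2}$. A warp is a non-decreasing absolutely continuous map $\gamma$ of $[0,1]$ onto itself. It acts by $(q,\gamma)=(q\circ\gamma)\sqrt{\dot\gamma}$. The elastic distance is
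$$d_{el}([q_1],[q_2])=\inf_{\alpha,\beta}\|(q_1,\alpha)-(q_2,\beta)\|_2,$$
and a shape $[q]$ is a class of functions at distance zero from each other. For a random curve $Z\sim P$, a *mean shape* is a minimiser, over all shapes, of
$$M_P([q])=\mathbb E\,d_{el}^2([q],[q_Z]).$$
When there is exactly one, we denote it by $\mathfrak s(P)$.

### 2.2 The geometric assumptions

We follow the numbering of Chabassier et al. Assumption 1 is absolute continuity. Assumption 3 requires $\mathbb E\|q_Z\|^2+\mathbb E|Z(0)|<\infty$. Assumption 4(a) says that there is exactly one mean shape.

Assumption 2 fixes a family $\mathcal G$ of uniformly bi-Lipschitz warps such that $\{\sqrt{\dot\gamma}:\gamma\in\mathcal G\}$ is compact in $L^\infty$. Its attainment clause (iii) is a condition on the law. Part (iii-a) gives $\inf G=\inf M_P$, where
$$G(q)=\mathbb E\min_{\gamma\in\mathcal G}\|q-(q_Z,\gamma)\|^2\ \ge\ M_P([q]).$$
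Part (iii-b) asks that the optimal registrations to a representative of the mean shape be unique and belong to $\mathcal G$. It is needed for Steps 2 and 3.

## 3 The limits of estimation

### 3.1 Non-estimability of a unique mean shape

Let $\mathfrak M$ be the set of laws $P$ such that:

1. $P$ is carried by countably many $C^\infty$ curves, each starting at 0, with finitely many critical points and total variation at most 13;
2. $P$ has exactly one mean shape.

These laws satisfy Assumptions 1, 3 and 4(a). Assumption 2(iii) is not imposed.

For a shape $\mathfrak s$, take a curve $f$ of that shape with $f(0)=0$. Let $\theta(\mathfrak s)$ be the value of $f$ when $\int_0^t|\dot f|$ reaches 2, or $f(1)$ if it never does. This number does not depend on $f$, and it is continuous for $d_{el}$.

> **Theorem 1.** Let $T_N$, $N\ge1$, be real-valued, possibly randomised, estimators based on $N$ independent curves. There is a law $P\in\mathfrak M$ under which $T_N$ does not converge in probability to $\theta(\mathfrak s(P))$.
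>
> Consequently, no estimator of the mean shape is consistent for $d_{el}$ at every $P\in\mathfrak M$. This includes every selection of sample Fréchet means.

*Outline of the proof.* Infinitely fast oscillations compactify the shape space. They appear as *mixed* paths, which rise and fall at the same time (Appendix B). A mixed path can tie with the mean shape without violating uniqueness, since it is not a shape.

We first build laws all of whose optimal paths are mixed (Appendix C). Their curves have small peaks that can be matched simultaneously only where the mean rises and falls at equal rates. We then place these laws inside a zigzag that admits competing alignments (Appendix D). When the alignments are exactly tied, the mean shape belongs to the one whose optimal path is not mixed. We show that arbitrarily rare curves can change which alignment this is. Waiting for the estimator to settle before each change gives the law of the theorem (Appendix E).

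The compactification follows Young's (1969) generalised curves, and our matching formula is close to the piecewise linear analysis of Lahiri et al. (2015). Forcing a unique optimiser by successive small perturbations is the idea of Borwein and Preiss (1987). The final diagonal argument is of a classical kind (Le Cam and Schwartz, 1960; Dembo and Peres, 1994).

### 3.2 Consequence for the causal estimands

> **Corollary 2.** Consider trials in which a fair coin assigns treatment, $Y^{(0)}\equiv0$, and $Y^{(1)}$ has a law in $\mathfrak M$. The mean shapes of $Y^{(1)}$ and of the local effect $\Delta_{\rm loc}$ exist, are unique and are identified. Neither admits an estimator that is consistent in all such trials.

*Proof.* The local effect is the difference of independent treated and control outcomes, so it has the law $P$ of $Y^{(1)}$. This is also the observed law in the treated arm. A trial can be simulated from a sample of $P$ and coin tosses, so Theorem 1 applies. ∎

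### 3.3 Consistency under the attainment clause

> **Proposition 3.** Let Assumptions 1, 2, 3 and 4(a) hold for a known family $\mathcal G$. If $\hat q_N$ minimises the empirical version of $G$, then $d_{el}([\hat q_N],\mathfrak s(P))\to0$ almost surely.

The proof is in Appendix F. The attainment clause thus cannot be replaced by the existence that it was introduced to guarantee.

## 4 Discussion and conclusion

An elastic mean shape can be well defined and identified while no procedure is guaranteed to recover it. A consistency theorem needs a further restriction, on the law, the warps or the candidate shapes.

Our result has three limits. It concerns Step 1, and makes no claim about the Step-3 average, which Chabassier et al. define under clause (iii-b). The number of extrema is finite for each of our curves, but unbounded over the support. Finally, the laws are built for the purpose, so the theorem does not say that the failure is common in applications.

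# Annex: proofs

The letter $C$ and the symbol $O(\cdot)$ denote absolute constants.

## A A toolbox of standard facts

**(T1) Shapes** (Bruveris, 2016, Sect. 5). The distance $d_{el}$ does not depend on the representatives. Every shape contains a curve of constant speed.

**(T2) Mazur's lemma.** Suppose uniformly bounded continuous functions on a compact metric space converge pointwise to a continuous function. They then converge weakly, so finite convex combinations of them converge uniformly.

**(T3) Perturbed maxima.** Let $V$ and $g$ be continuous on a compact metric space. An open set containing all maximisers of $V$ contains those of every function sufficiently close to $V$ in the uniform norm. Moreover, as $\nu\downarrow0$,
$$\max(V+\nu g)=\max V+\nu\max_{\arg\max V}g+o(\nu).$$

## B Variation paths

A *path* is an absolutely continuous map $p=(p^+,p^-):[0,1]\to\mathbb R^2$ with $p(0)=0$ and non-decreasing coordinates. Its *mass* is $|p|=p^+(1)+p^-(1)$. It is *pure* if $\dot p^+\dot p^-=0$ almost everywhere, and *mixed* otherwise. The positive and negative variations of a curve $f$ form a pure path $p_f$, and every pure path arises in this way.

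A *polygon* is a piecewise linear path. A *staircase* is a polygon with horizontal and vertical edges only. Define
$$K(p,r)=\sup_{\alpha,\beta}\int_0^1\sqrt{(p\circ\alpha)'\cdot(r\circ\beta)'}\,dt,\qquad D(p,r)^2=|p|+|r|-2K(p,r),$$
where the supremum is over warps. A system of *cuts* $0=t_0\le\dots\le t_n=1$ gives increments $\Delta_i=p(t_i)-p(t_{i-1})$.

> **Lemma B.1.**
> (a) If $r$ is a polygon with successive edges $e_1,\dots,e_n$, then $K(p,r)=\max_{\rm cuts}\sum_i\sqrt{e_i\cdot\Delta_i}$.
>
> (b) $K$ is symmetric and invariant under reparametrisation. It is continuous in each argument separately for uniform convergence.
>
> (c) For curves $f,g$, we have $d_{el}([q_f],[q_g])=D(p_f,p_g)$.
>
> (d) For a polygon $r$, the function $K(\cdot,r)$ is a limit, uniform on sets of bounded mass, of finite averages of functions $K(\cdot,r')$. Each $r'$ is a staircase obtained by replacing the oblique edges of $r$ by sawtooth paths with the same endpoints.

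*Proof.* (a) While $r\circ\beta$ crosses edge $i$, its derivative is $e_i\dot\phi$ with $\int\dot\phi=1$. By Cauchy–Schwarz, this period contributes at most $\sqrt{e_i\cdot\Delta_i}$. Equality holds when $\dot\phi$ is proportional to $e_i\cdot(p\circ\alpha)'$.

(b) Symmetry is clear. Cauchy–Schwarz also gives
$$|K(p,r)-K(p,r')|^2\le|p|\int|\dot r-\dot r'|_1 .$$
Hence $K(\cdot,r)$ is a limit, uniform on sets of bounded mass, of functions of the form (a). These are continuous and invariant under reparametrisation.

(c) By the last estimate, we may take $g$ piecewise linear. For pure paths, the integrand of $K$ is the positive part of $(q_f,\alpha)(q_g,\beta)$. With the warps used in (a), $g$ pauses whenever $f$ moves in the opposite direction. On an edge with $e_i\cdot\Delta_i=0$, let the two curves move one after the other. The inner product then equals $K$.

(d) Finer and finer sawtooth paths $r_n$ converge uniformly to $r$. By (b), $K(p,r_n)\to K(p,r)$ for every path $p$. Constant-speed paths of bounded mass form a compact set by Arzelà–Ascoli, so (T2) applies. ∎

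From now on, paths are identified up to reparametrisation, and the topology is uniform convergence at constant speed. For a law $P$ on paths of bounded mass, put
$$V_P(p)=2\int K(p,r)\,dP(r)-|p|.$$
This function is continuous and attains its maximum. We call its maximisers the *maximisers of $P$*. Stationarity under scaling shows that they all have mass $\max V_P$.

For a law on curves, $M_P([q_f])=\mathbb E\|q_Z\|^2-V_P(p_f)$. Since staircases are dense among paths, **the mean shapes are exactly the pure maximisers**. Each staircase is the path of a $C^\infty$ curve starting at 0 with finitely many critical points. We fix one such curve for each staircase and work with laws on staircases.

**Probes.** Let $d$ be a polygon whose edges $g$ are horizontal, vertical or diagonal, that is, parallel to $(1,1)$. Let $w\in(0,\infty)^2$. Obtain $w_g$ from $w$ by setting to zero any coordinate in which $g$ vanishes. The *probe* $r_{d,w}$ is the polygon with edges $(w\cdot g)w_g$. Lemma B.1(a) gives
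$$E_{d,w}(p):=w\cdot p(1)+w\cdot d(1)-2K(p,r_{d,w})=\min_{\rm cuts}\sum_g c_g,\tag{1}$$
where
$$c_g=\big(\sqrt{w_g\cdot\Delta_g}-\sqrt{w\cdot g}\big)^2+(w-w_g)\cdot\Delta_g\ge0 .$$
We call $c_g$ the *cost* of the edge. Cauchy–Schwarz gives
$$K(p,r_{d,w})\le\sqrt{w\cdot p(1)}\sqrt{w\cdot d(1)}.\tag{2}$$
If $p$ passes through all vertices of $d$ and ends at $d(1)$, then $E_{d,w}(p)=0$.

For a staircase $\sigma$ and $w=(1,1)$, formula (1) reads
$$D(p,\sigma)^2=\min_{\rm cuts}\sum_gc_g\ \ge\ \int\min(\dot p^+,\dot p^-).\tag{3}$$

## C Nearly monotone laws with no mean shape

### C.1 Slot laws

Let $\iota$ be the horizontal unit edge, and let $\mathcal P$ be the compact set of paths ending in $[\frac12,2]\times[0,2]$. A polygon $r$ is *$\varepsilon$-thin* if $|r^+(1)-1|\le\varepsilon$ and $r^-(1)\le\varepsilon$. In that case,
$$|K(p,r)-K(p,\iota)|\le C\sqrt{\varepsilon|p|}.\tag{4}$$

The *position* of a time $t$ on a path $p$ is $p^+(t)/p^+(1)$. The *reach* of a polygon $r$ is $3r^-(1)^{1/4}$ plus the largest distance from $\frac12$ to a position on a non-horizontal edge. The reach of $\iota$ is 0.

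Fix a small $\varepsilon_1>0$. A *slot law* $\Lambda$ is a countably supported law on $\varepsilon_1$-thin staircases with $\Lambda\{\iota\}>0$, such that the supremum $\rho(\Lambda)$ of their reaches is below $\frac14$. By (4), its maximisers lie in $\mathcal P$. This remains true when a small weight is moved to paths of mass at most 10.

To *trim* a path at $\rho$ is to delete the variation of $p^-$ at positions farther than $\rho$ from $\frac12$.

> **Lemma C.1.** Let $p\in\mathcal P$, and let $r$ be a staircase with $r^+(1)\ge\frac12$ and reach at most $\rho$. Trimming $p$ at $\rho$ does not change $K(p,r)$.

*Proof.* Take optimal cuts. Suppose that a vertical edge at position $u$ receives a time of position $u'$. Put $a=\sqrt{p^+(1)r^+(1)}\ge\frac12$. Horizontal edges contribute at most
$$a\big(\sqrt{uu'}+\sqrt{(1-u)(1-u')}\big)\le a\big(1-(u-u')^2/2\big),$$
and vertical edges at most $\sqrt{2r^-(1)}$. Since $K(p,r)\ge a$, we get $|u-u'|\le3r^-(1)^{1/4}$. Thus these cuts do not use the deleted variation, and deleting variation cannot increase $K$. ∎

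In particular, every maximiser of a slot law $\Lambda$ is already trimmed at $\rho(\Lambda)$.

For $\ell$ a power of $\frac12$, the *cells* of $p$ are the time intervals $\{i\ell\le p^+<(i+1)\ell\}$. Put
$$J_\ell(p)=\sum_{\rm cells}\min(\Delta^+,\Delta^-),\qquad J(p)=\lim_{\ell\downarrow0}J_\ell(p).$$
Refining the cells can only decrease the sum, and $J(p)\ge\int\min(\dot p^+,\dot p^-)$. If $p$ is pure, the image of $dp^-$ under $p^+$ is a singular measure, so $J(p)=0$ by dyadic differentiation. Hence $J(p)>0$ implies that $p$ is mixed.

### C.2 Probes that detect mixing

Let $\delta$ be a small power of $\frac12$, and let $b\le\delta^3$ be another. Set
$$\ell=\delta b,\qquad\lambda=\delta\ell,\qquad h=\delta\lambda.$$
A *word* $\omega$ is a finite sequence of letters $(b,0)$, $(0,b)$, $(b,b)$ whose sum lies in $[\frac12,2]\times[0,2]$. Let $m(\omega)$ be $b$ times its number of diagonal letters.

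The polygon $d_\omega$ follows the word, with each diagonal letter replaced by $\delta^{-2}$ *teeth*. A tooth consists of the three edges
$$(h,0),\quad(0,h),\quad(\lambda-h,\lambda-h).$$
Take $R=\delta^{-7}$ equally spaced values $v\in(\delta/2,\delta]$, with spacing $\delta^8/2$, and put $w=(1,v)$. Let $\bar E_\omega$ be the average of $E_{d_\omega,w}$ over these values, and $\bar w$ the average of $w$.

> **Lemma C.2.** For every word $\omega$ and every $p\in\mathcal P$,
> $$\delta^{22}\big(m(\omega)-J_\ell(p)-C\delta\big)\le\bar E_\omega(p).$$

The constants do not depend on $b$, so the same probes detect mixing equally well at every scale.

*Proof.* For each $v$, fix optimal cuts in (1). They assign a time interval to each *unit*, meaning a tooth or a non-diagonal letter. A tooth is *good* if its total cost is at most $\delta^{20}\lambda$. The number $N_v$ of other teeth is at most $E_{d_\omega,w}(p)/(\delta^{20}\lambda)$.

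*Step A (good teeth end their rise at isolated places).* For each edge $g$ of a good tooth,
$$|w\cdot\Delta_g-w\cdot g|\le2\sqrt{(w\cdot g)c_g}+c_g\le3\delta^{10}\lambda.\tag{5}$$
Its horizontal edge has $\Delta^+\ge h/2$ and $\Delta^-\le2\delta^{19}\lambda$. Its vertical edge has $\Delta^-\ge h/2$ and $\Delta^+\le\delta^{20}\lambda$. Call the cut between these two edges an *apex*.

Let $t\le t'$ be apexes, possibly for different values of $v$, with $p^+(t')-p^+(t)<h/2$. Then $t$ lies in the horizontal interval preceding $t'$, so $p^-(t')-p^-(t)\le2\delta^{19}\lambda$. Therefore $t'$ lies in the vertical interval following $t$, and
$$|p(t')-p(t)|_1\le3\delta^{19}\lambda.\tag{6}$$

*Step B (shared apexes determine both increments).* A cell is *$v$-regular* if it has full width $\Delta^+=\ell$ and every unit meeting it is a good tooth. Good teeth have width at most $2\lambda$. The first and last apexes in such a cell are therefore within $4\lambda$ of its ends in the coordinate $p^+$.

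Divide this coordinate into bins of width $h/2$. Record the bins of these two apexes and the number $n<2\delta^{-2}$ of teeth from one to the other. There are at most $8\delta^{-6}=8\delta R$ possible records.

Suppose that the cell is regular for more than $8\delta R$ values of $v$. Two of them, $v\ne v'$, share a record. Let $\Delta$ be the increment of $p$ between the two apexes for $v$. By (5) and (6),
$$\Delta^++v\Delta^-=n\lambda(1+v)+O(\delta^9\ell),\qquad\Delta^++v'\Delta^-=n\lambda(1+v')+O(\delta^9\ell).$$
Since $|v-v'|\ge\delta^8/2$, both $\Delta^+$ and $\Delta^-$ equal $n\lambda+O(\delta\ell)$. As $\Delta^+\ge\ell-8\lambda$, the cell contributes at least $(1-C\delta)\ell$ to $J_\ell(p)$.

The remaining cells are each regular for a fraction at most $8\delta$ of the values of $v$. Hence the total width of the $v$-regular cells, averaged over $v$, is at most $J_\ell(p)+C\delta$.

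*Step C (there are many regular cells).* By (5), a good tooth has $w\cdot\Delta\ge\lambda$. The good teeth thus have total width at least $m(\omega)-\lambda N_v-2\delta$.

A non-regular cell that meets a good tooth either is the last cell, or contains a junction between a good tooth and another kind of unit. There are at most $2(4/b+N_v)$ such junctions. The $v$-regular cells therefore have total width at least $m(\omega)-C\delta-3\ell N_v$.

Averaging over $v$ gives $m(\omega)\le J_\ell(p)+C\delta+3\delta^{-21}\bar E_\omega(p)$, which proves the lemma. ∎

### C.3 Keeping every maximiser mixed

We use Lemma C.2 at stages $k\ge k_0$, with $\delta_k=2^{-k}$. Put
$$f(p)=\sum_{k\ge k_0}\delta_k\Big(\bar w_k\cdot p(1)-2\sqrt{p^+(1)}\Big).$$
This function depends only on $k_0$ and on the endpoint of $p$.

> **Proposition C.3.** Let $k_0$ be large and $\delta=\delta_{k_0}$. Let $\Lambda$ be a slot law and $0<\nu\le\Lambda\{\iota\}$. Suppose that $p_0$ maximises $V_\Lambda+\nu f$ on $\mathcal P$ up to an error $\nu\delta^{24}$. One can move weight $2\nu\delta$ from $\iota$ to countably many staircases so that the resulting law $\Lambda'$ satisfies:
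>
> (i) every maximiser $p$ of $\Lambda'$ has $J(p)\ge J(p_0)-C\delta$;
>
> (ii) each new staircase $r$ has $r^-(1)\le4\delta$ and reach at most $\rho(\Lambda)+C\delta^{1/4}$, and $r^+(1)$ is within $C\delta$ of $p^+(1)$ for some maximiser $p$ of $\Lambda'$.

*Proof.* The words must fit the maximiser, which depends on the words. We therefore optimise over both at once.

*Step A (the stages).* Put $\rho_{k_0}=\rho(\Lambda)$ and $\rho_{k+1}=\rho_k+10\delta_k^{1/4}$. At stage $k$, allow only words whose non-horizontal letters lie at positions within $\rho_k+\delta_k$ of $\frac12$.

A probe of such a word has $r^-(1)\le4\delta_k$. Its total rise and its positions differ from those of $d_\omega$ by $O(\delta_k)$. Its reach is therefore at most $\rho_{k+1}$.

Set $S_{k_0}=V_\Lambda/\nu+f$, and suppose that $S_k$ is defined and continuous on $\mathcal P$. Choose $b_k\le\delta_k^3$, with $b_k\le h_{k-1}$ if $k>k_0$. Take it so small that $S_k$ varies by at most $\delta_k^{24}$ between paths at distance $O(b_k/\delta_k)$.

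For each of the finitely many allowed words, Lemma B.1(d) gives a finitely supported law $Q_\omega$ on staircases, of reach at most $\rho_{k+1}$, such that
$$\tilde E_\omega(p):=\bar w_k\cdot\big(p(1)+d_\omega(1)\big)-2\int K(p,r)\,dQ_\omega(r)$$
is within $\delta_k^{23}$ of $\bar E_\omega(p)$ on $\mathcal P$. Define
$$\Psi_k=\max_\omega\big[\delta_k^{22}m(\omega)-\tilde E_\omega\big],\qquad S_{k+1}=S_k+\delta_k\Psi_k .$$
The functions $S_k$ converge uniformly to a continuous function $S$. By Lemma C.2,
$$\Psi_k(p)\le\delta_k^{22}\big(J_{\ell_k}(p)+C\delta_k\big).\tag{7}$$

*Step B (a competitor).* We claim that for each $k\ge k_0$ and $p\in\mathcal P$ there is $p^\circ\in\mathcal P$ with
$$S(p^\circ)\ge S_k(p)+J_{\ell_k}(p)\sum_{j\ge k}\delta_j^{23}-C\delta_k^{24}.\tag{8}$$

First trim $p$ at $\rho_k$, deleting a mass $x$. By Lemma C.1, $V_\Lambda/\nu$ increases by at least $x$ and no earlier $\Psi_j$ decreases. The function $f$ decreases by at most $x/2$. So $S_k$ gains at least $x/2$, while $J_{\ell_k}$ loses at most $x$. It therefore suffices to prove (8) for the trimmed path.

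Put $c=b_k/\delta_k$. Take the points of this path at which its cells of width $c$ begin, together with its endpoint. Round their first coordinates up and their second coordinates down to multiples of $b_k$. Join consecutive points using as many diagonal letters as possible. This gives an allowed word $\omega_k$ with
$$m(\omega_k)\ge J_c(p)-C\delta_k\ge J_{\ell_k}(p)-C\delta_k.$$

Since $b_{j+1}$ divides $h_j$, the polygon $d_{\omega_j}$ is itself an allowed word $\omega_{j+1}$ of the next stage. It satisfies $m(\omega_{j+1})=(1-\delta_j)m(\omega_j)$. The polygons $d_{\omega_j}$ converge to a path $p^\circ$ that passes through all their vertices. Thus, for every $j\ge k$,
$$\bar E_{\omega_j}(p^\circ)=0,\qquad m(\omega_j)\ge J_{\ell_k}(p)-C\delta_k.$$
Moreover $p^\circ$ is within $O(c)$ of $p$, so $S_k(p^\circ)\ge S_k(p)-\delta_k^{24}$. This proves (8).

*Step C (the maximisers of $S$ are mixed).* Let $p^*$ maximise $S$ on $\mathcal P$, and put $x_k=J_{\ell_k}(p^*)$, a non-increasing sequence. Applying (8) to $p^*$ and using (7) gives
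$$\sum_{j\ge k}\delta_j^{23}(x_k-x_j)\le C\delta_k^{24}.$$
The term $j=k+1$ shows that $x_k-x_{k+1}\le C\delta_k$.

Applying (8) to $p_0$ at stage $k_0$ gives, in the same way, $x_{k_0}\ge J(p_0)-C\delta$. Summing over $k$, we obtain $J(p^*)\ge J(p_0)-C\delta$.

*Step D (fixing the words).* Fix one such $p^*$, and words $\omega_k^*$ attaining $\Psi_k(p^*)$. Put
$$\Lambda'=\Lambda+\nu\sum_k\delta_k\big(Q_{\omega_k^*}-\mathbf 1_\iota\big),$$
where $\mathbf 1_\iota$ is the point mass at $\iota$. Up to an additive constant,
$$V_{\Lambda'}/\nu=S_{k_0}+\sum_k\delta_k\big[\delta_k^{22}m(\omega_k^*)-\tilde E_{\omega_k^*}\big].$$
The right side is at most $S$, with equality at $p^*$. Hence $p^*$ is a maximiser of $\Lambda'$, and every maximiser of $\Lambda'$ maximises $S$. This proves (i).

Finally, (7) and (8) give $\Psi_k(p^*)\ge-C\delta_k^{22}$, so $\bar E_{\omega_k^*}(p^*)\le C\delta_k^{22}$. By (1) and (2), the total rises of $p^*$ and $d_{\omega_k^*}$ differ by $O(\delta_k)$. With Step A, this proves (ii). ∎

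### C.4 Small changes that control the maximisers

We call a slot law:

- *locked* if $J$ has a positive lower bound on its maximisers, and they all satisfy $|p^+(1)-1|<\varepsilon_1/2$;
- *$\varepsilon$-concentrated* if one staircase $\sigma$ satisfies $D(p,\sigma)<\varepsilon$ for all its maximisers $p$.

A locked law has no pure maximiser. By (T3), $\varepsilon$-concentration survives sufficiently small changes of weight. If a law is $\varepsilon$-concentrated for every $\varepsilon>0$, then its maximisers are pure by (3), and they coincide by Lemma B.1(c).

> **Lemma C.4.** (a) There is a locked slot law with $\Lambda\{\iota\}\ge\frac14$.
>
> Now let $\Lambda$ be any slot law and $0<\varepsilon\le\varepsilon_1$. By moving an arbitrarily small weight from $\iota$, one can obtain a slot law with any one of the following properties.
>
> (b) It is $\varepsilon$-concentrated, and the new staircases are $\varepsilon$-thin.
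>
> (c) It is $\varepsilon$-concentrated and locked, provided that $\Lambda$ is locked.
>
> (d) It has exactly one maximiser, which is pure, and the new staircases are $\varepsilon$-thin.

*Proof.* (a) Let $d$ have the edges $(\frac{1-t}2,0)$, $(t,t)$, $(\frac{1-t}2,0)$, and let $r=r_{d,(1,2)}$. For small $t$, this probe is $\varepsilon_1$-thin and has small reach. Let $\Lambda_0$ give weight $\frac12$ to each of $\iota$ and $r$. By (1),
$$V_{\Lambda_0}(p)\le\sqrt{p^+(1)}-\tfrac12p^+(1)+\tfrac12+t\le1+t,$$
with equality throughout at $p=d$. By (2), every maximiser ends at $(1,t)$.

Choose $k_0$ with $\delta$ much smaller than $t$. The function $f$ is constant on the maximisers of $\Lambda_0$. By (T3), $d$ therefore maximises $V_{\Lambda_0}+\nu f$ up to $o(\nu)$.

Replace $r$ by a mixture of staircases, with error $o(\nu)$, using Lemma B.1(d). For small $\nu$, Proposition C.3 applies with $p_0=d$ and $J(d)\ge t$. By (T3), the new maximisers have $p^+(1)$ close to 1. The resulting law is thus a locked slot law.

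(b) and (c). We choose $v$, $t$, $k_0$ and $\nu$ in this order. Take $w=(1,v)$ with $v$ small. In case (c), take $t>0$ below the lower bound on $J$, and then $k_0$ with $\delta$ much smaller than $t$. In case (b), put $t=\delta=0$ and $f=0$.

Let $g(p)=2\sqrt{w\cdot p(1)}-2\sqrt{p^+(1)}$. Among the maximisers of $\Lambda$, choose $p^*$ to maximise $g+f$. Subdivide $p^*$ finely and replace each part by diagonal, horizontal and vertical edges. This gives a polygon $d$, depending on $\nu$, such that:

- $d(1)=p^*(1)$ and $V_\Lambda(d)=V_\Lambda(p^*)-o(\nu)$;
- its diagonal edges sum to $(t,t)$;
- its non-horizontal edges lie at positions within $\rho(\Lambda)+v$ of $\frac12$.

The polygon $r=r_{d,w}/(w\cdot d(1))$ is $O(v)$-thin, with reach at most $\rho(\Lambda)+O(v^{1/4})$. By (2),
$$e(p):=2\sqrt{w\cdot p(1)}-2K(p,r)\ge0,\qquad e(d)=0 .$$
Move weight $\nu$ from $\iota$ to a mixture of staircases that approximates $r$ with error $o(1)$. The new objective is $V_\Lambda+\nu(g-e)+o(\nu)$. By (T3), $d$ maximises the sum of this objective and $\nu f$ up to $o(\nu)$.

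In case (c), now apply Proposition C.3 with $p_0=d$. As in (a), the result is a locked slot law for small $\nu$.

In both cases, the final objective is $V_\Lambda+\nu(g+f-e)+O(\nu\delta)+o(\nu)$. Its maximisers $p$ therefore satisfy $e(p)=O(\delta)+o(1)$. They also approach the maximisers of $\Lambda$, so $|p|=|d|+o(1)$.

Let $\sigma$ be $d$ with its diagonal edges deleted, and put $c=w\cdot p(1)/w\cdot d(1)$. Then $E_{cd,w}(p)=\sqrt{w\cdot p(1)}\,e(p)$. The cost of a horizontal or vertical edge for $w$ is at least $v$ times its cost for $(1,1)$. A diagonal edge $g'$ satisfies $v|\Delta_{g'}|_1\le2w\cdot g'+2c_{g'}$. Hence
$$D(p,c\sigma)^2\le C\big(e(p)+t\big)/v .$$
Comparing masses shows that $c$ is close to 1. For $t$, $\delta$ and $\nu$ small enough, we conclude that $D(p,\sigma)<\varepsilon$.

(d) Apply (b) repeatedly, with accuracies tending to 0. Make each change small enough to preserve all previous concentrations. Keep the total weight moved and the total increase of the reach small. The limit is a slot law that is concentrated at every accuracy. ∎

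## D Competing alignments

Let $\zeta$ be the staircase with 13 alternating edges, the first horizontal, of lengths
$$1,\ \tfrac12,\ 1,\ \dots,\ 1,\ \tfrac12,\ 1 .$$
Let $\zeta'$ be the staircase with 11 alternating unit edges, the first horizontal. Fix a small absolute constant $\varepsilon_*$.

A *long curve* is obtained from $\zeta$ by changing the lengths of its even-numbered edges by at most $\varepsilon_*$, and by replacing some of the edges 5, 7, 9 with *payloads*. A payload is an $\varepsilon_*$-thin staircase of reach below $\frac14$. A *short curve* is obtained from $\zeta'$ in the same way, with payloads allowed in edges 5 and 7. We call the modified edges *pieces*.

Pieces are sent to 13 *slots*. A long curve sends piece $j$ to slot $j$. A short curve has two *states*:

- in state $\mathsf L$, it sends piece $j$ to slot $j$ for $j\le10$, and half of piece 11 to each of slots 11 and 13;
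- in state $\mathsf R$, it sends half of piece 1 to each of slots 1 and 3, and piece $j$ to slot $j+2$ for $j\ge2$.

An *assembly* is a countably supported law on such curves. Its short curves have total weight at most $\varepsilon_*$ and are divided into classes. A class $c$ of weight $a_c$ has a *leader* with no payload and weight at least $a_c/2$. Its other members differ from the leader only by one $\varepsilon_*a_c^2$-thin payload.

Given a vector $s$ of states, one for each class, let $\Lambda_j^s$ be the law of the piece sent to slot $j\in\{5,7,9\}$. For any other slot, let $x_j^s$ be the expected square root of the length sent there, counting zero when nothing is sent. Put
$$V^s=\sum_{j\in\{5,7,9\}}\max V_{\Lambda_j^s}+\sum_{j\notin\{5,7,9\}}(x_j^s)^2 .\tag{9}$$

> **Lemma D.1.** If $\varepsilon_*$ is small enough, every assembly $P$ satisfies $\max V_P=\max_sV^s$. Its maximisers are exactly the concatenations $p_1,\dots,p_{13}$ such that, for some $s$ maximising $V^s$:
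>
> - $p_j$ is a maximiser of $\Lambda_j^s$ for $j\in\{5,7,9\}$;
> - every other $p_j$ is an edge of length $(x_j^s)^2$, horizontal for odd $j$ and vertical for even $j$.

*Proof.* Give each short curve a state. Matching pieces to their slots bounds $V_P$ of a concatenation from below by a sum of 13 separate objectives. In a slot without payloads, the objective of an edge of length $y$ is $2x_j\sqrt y-y$, with maximum $x_j^2$. Hence $\max V_P\ge V^s$ for every $s$. We must show that every maximiser has the stated form and attains this bound.

*Step A ($\zeta'$ has two optimal matchings to $\zeta$).* The states $\mathsf L$ and $\mathsf R$ each have total cost
$$\tfrac12+(1-2^{-1/2})^2+(\sqrt2-1)^2<1$$
in (3). Call an edge of $\zeta$ *used* if a part of positive length is assigned to an edge of $\zeta'$ with the same direction. An unused edge costs its length. In an optimal matching, at most one edge is therefore unused, and it is edge 2 or edge 12.

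Using all 13 edges would require 13 different edges of $\zeta'$. If edge 12 is unused, alternation forces edge $j\le11$ to be used only by edge $j$, and edge 13 only by edge 11. The optimum is then $\mathsf L$. The other case gives $\mathsf R$.

*Step B (all curves turn at the same times).* As $\varepsilon_*\to0$, (4) shows that $V_P$ tends to $|\zeta|-D(\cdot,\zeta)^2$, uniformly over assemblies and over paths of bounded mass. The maximisers $p$ thus tend to $\zeta$.

Divide each piece at one quarter and three quarters of its variation in its main direction. The outer parts are single edges, because payloads have reach below $\frac14$. By compactness, optimal cuts for these divided pieces tend to optimal cuts of $\zeta$ or $\zeta'$ against $\zeta$. For $\zeta'$, Step A identifies the two possibilities. Within a piece, equality in Cauchy–Schwarz makes the limiting cuts proportional.

Consider a window of arc length $\frac1{10}$ in $p$, centred where $\zeta$ has a corner. For small $\varepsilon_*$, every curve matches this window either to a single edge, or to two consecutive edges turning in the same way as $\zeta$.

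Replace $p$ in the window by two edges with the same total increment, turning in that way. Move any cut in the window to the new corner. No curve loses. Long curves gain strictly, unless $p$ already had this form. So a maximiser has such a corner in each window, and every optimal cut in the window lies at that corner.

These twelve corners divide $p$ into $p_1,\dots,p_{13}$. Each short curve follows one of its two states, except that its end piece is not yet known to be divided equally.

*Step C (the slots separate).* Any rise in $p_2$ or $p_{12}$ can be moved to $p_1$ or $p_{13}$, with a strict gain. In the other slots without payloads, variation in the wrong direction is unused and can be deleted. So all these $p_j$ are edges.

The objective depends on the lengths $y_1,y_3$ through
$$2\alpha(\sqrt{y_1}+\sqrt{y_3})+2(1-\alpha)\sqrt{y_1+y_3}-y_1-y_3,$$
where $1-\alpha$ is the weight in state $\mathsf R$. This is strictly concave and symmetric, so $y_1=y_3$. Likewise $y_{11}=y_{13}$. The end pieces are thus divided equally. Consequently, $V_P(p)$ equals the sum of the 13 objectives, and each $p_j$ maximises its own.

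*Step D (a class follows its leader).* Suppose that a leader of weight $a$ prefers its state to the other by a margin $\mu\ge0$ in $K$. Changing its state loses $2a\mu$ and changes $x_2$ by at least $a/\sqrt2$. Re-optimising slot 2 then gains at least $a^2/2$. Maximality gives $\mu\ge a/4\ge a_c/8$.

By (4), the margin of any other member differs from $\mu$ by at most $C\sqrt{\varepsilon_*}\,a_c<a_c/8$. All members therefore have the same state. ∎

## E Proof of Theorem 1

Suppose that $T_N$ is consistent at every law in $\mathfrak M$. We construct assemblies $P_n\in\mathfrak M$ and a limit $P_\infty\in\mathfrak M$ that contradict this. All their curves have mass at most 13.

*Step A (the initial assembly).* Put $u_0=\varepsilon_*/3$. Choose $a_0$ small compared with $u_0$, and take $\varepsilon_1\le\varepsilon_*a_0^2$ in Appendix C. Let $\Lambda^\circ$ be a locked slot law from Lemma C.4(a).

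Start with the law of $\zeta$ with edge 7 replaced by a draw from $\Lambda^\circ$. Move weight $a_0$ from $\zeta$ to a class 0, whose leader is $\zeta'$ with its sixth edge of length $(1+u_0)^2$. All later operations move weight away from $\zeta$ or from a leader, and their total weight is at most $a_0/2$.

Payloads will be placed as follows.

| Carrier | Piece | Slot in state $\mathsf L$ | Slot in state $\mathsf R$ |
|---|---|---|---|
| class 0 | 5 | 5 | 7 |
| class $n\ge1$ | 7 | 7 | 9 |

New long curves carry payloads only in piece 5 or 9. Write $s^-$ and $s^+$ for the state vectors in which class 0 is in state $\mathsf L$ and $\mathsf R$ respectively, and all other classes are in state $\mathsf R$. At all times,
$$\Lambda_7^{s^-}=\Lambda^\circ.\tag{10}$$
Initially $\Lambda_7^{s^+}=\Lambda^\circ$ as well, and (9) gives $V^{s^-}=V^{s^+}$.

*Step B (two adjustments).* Neither of the following changes any $\Lambda_j^s$.

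1. Move weight from $\zeta$ to a copy whose sixth edge has length $(1\pm u_0)^2$. All the $x_6^s$ shift by a common amount $\xi$, so $V^s$ changes by $2\xi x_6^s+\xi^2$. The later classes will have fourth and sixth edges of length 1. Thus $x_6^s$ depends only on the state of class 0, and is larger by $a_0u_0$ in state $\mathsf L$. We can therefore cancel any small difference $V^{s^-}-V^{s^+}$, using a proportional weight. Differences between vectors that give class 0 the same state are unaffected.
2. Move weight from $\zeta$ to a copy with a shorter second edge. This strictly decreases $V^s-V^{s'}$ whenever $x_2^s>x_2^{s'}$.

*Step C (round $n$).* At the start of the round, the classes are $0,\dots,n-1$. The optimal state vectors are exactly $s^-$ and $s^+$, and $\Lambda_7^{s^+}$ is locked. Every change below can be made with arbitrarily small weight. We take it small enough that non-optimal vectors remain non-optimal and that all earlier requirements are respected.

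(a) Apply Lemma C.4(c) to $\Lambda_7^{s^+}$, with the payloads carried by class 0. Apply Lemma C.4(b) to $\Lambda_5^{s^+}$ and $\Lambda_9^{s^+}$, with the payloads carried by long curves. This makes the three laws $(\varepsilon_1/n)$-concentrated. We require all later changes to preserve these concentrations.

(b) Move a small weight $a_n$ from $\zeta$ to a new class $n$. Its leader is $\zeta'$ with second edge of length $(1+u)^2$, where $|u|\le u_0$ is chosen below. Let $s^n$ and $\tilde s^n$ be $s^-$ and $s^+$ with class $n$ changed to state $\mathsf L$.

By Lemma C.4(d), give each of $\Lambda_5^{s^n}$, $\Lambda_7^{s^n}$, $\Lambda_9^{s^n}$ exactly one maximiser, which is pure. For slot 7, use $\varepsilon_*a_n^2$-thin payloads carried by class $n$, of total weight at most $a_n^2$. For slots 5 and 9, use long curves. The laws $\Lambda_7^{s^-}$ and $\Lambda_7^{s^+}$ are unchanged.

(c) Each $x_j$ is within $O(a_0)$ of its value for $\zeta$. The payloads of class $n$ affect (9) by $O(a_n^2)$. Therefore
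$$V^{s^n}-V^{s^-}=2a_n\big[(2^{-1/2}-1)u+O(a_0)\big].$$
This changes sign on $[-u_0,u_0]$, and we choose $u$ to make it zero. Adjustment 1 then restores $V^{s^-}=V^{s^+}$.

To exclude $\tilde s^n$, let $\kappa_j^c$ be the square root of the length that leader $c$ sends to slot $j$ in state $\mathsf L$, minus the same quantity in state $\mathsf R$. Formula (9) gives
$$(V^{s^n}-V^{s^-})-(V^{\tilde s^n}-V^{s^+})=2a_0a_n\sum_j\kappa_j^0\kappa_j^n+O(a_n^2).$$
All terms of the sum are non-negative, and the term $j=12$ equals 1. For small $a_n$, we get $V^{\tilde s^n}<V^{s^+}$.

Call the resulting assembly $P_n$. Its optimal vectors are exactly $s^-$, $s^+$ and $s^n$. The first two have a locked law in slot 7, so they give only mixed maximisers. The third gives exactly one maximiser, which is pure. By Lemma D.1, $P_n\in\mathfrak M$.

(d) By consistency, choose $N_n\ge n$ such that, under $P_n$,
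$$\Pr\big(|T_{N_n}-\theta(\mathfrak s(P_n))|\le1/n\big)\ge1-1/n .$$
We require all later changes to move a total weight of at most $1/(nN_n)$.

(e) Use adjustment 2 to make $V^{s^n}<V^{s^-}$, and then adjustment 1 to restore $V^{s^-}=V^{s^+}$. Every vector with class $n$ in state $\mathsf L$ now falls short of the optimum by a positive gap. We require later changes to preserve half of this gap. This is possible because moving a weight $a$ changes each $V^s$ by $O(a)$. The next round can now begin.

*Step D (the limit).* The assemblies converge in total variation to an assembly $P_\infty$. By (e) and continuity, its optimal vectors are exactly $s^-$ and $s^+$.

By (10), $s^-$ gives only mixed maximisers. By (a), each of the three laws $\Lambda_j^{s^+}$ is concentrated at every accuracy. So $s^+$ gives exactly one maximiser, which is pure. Hence $P_\infty\in\mathfrak M$.

For any of these mean shapes, the first three edges have lengths close to $1,\frac12,1$. Its value of $\theta$ is therefore $2-2x_2^2$. Class 0 contributes $a_0$ to $x_2$ in state $\mathsf L$, and nothing in state $\mathsf R$. Since $a_n\to0$,
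$$x_2^{s^n}(P_n)\longrightarrow x_2^{s^+}(P_\infty)+a_0 .$$
As $x_2\ge\frac12$, it follows that $|\theta(\mathfrak s(P_n))-\theta(\mathfrak s(P_\infty))|\ge2a_0$ for large $n$.

By (d), the laws of $N_n$ observations from $P_n$ and from $P_\infty$ are within $1/n$ in total variation. Under $P_\infty$, we therefore have
$$\Pr\big(|T_{N_n}-\theta(\mathfrak s(P_\infty))|\ge a_0\big)\ge1-2/n$$
for large $n$. This contradicts consistency at $P_\infty$. The statement about shapes follows from the continuity of $\theta$. ∎

## F Proof of Proposition 3

Put $\varphi(q,y)=\max_{\gamma\in\mathcal G}\langle q,(y,\gamma)\rangle$. The action is continuous in the warp (Bruveris, 2016, Prop. 7), so the set $\{(y,\gamma):\gamma\in\mathcal G\}$ is compact in $L^2$. Hence $\varphi(\cdot,y)$ is weakly continuous on balls, and $|\varphi(q,y)|\le\|q\|\|y\|$.

Up to a constant, $G(q)=\|q\|^2-2\mathbb E\varphi(q,q_Z)$. The empirical version is coercive and weakly lower semicontinuous, so it has minimisers. They satisfy $\|\hat q_N\|\le\frac2N\sum_i\|q_{Z_i}\|$, and thus almost surely lie in a fixed ball for large $N$.

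This ball is compact and metrisable in the weak topology. The strong law of large numbers in the separable Banach space of continuous functions on it gives $G(\hat q_N)\to\inf G$ almost surely.

Take a subsequence converging weakly to some $q$. The term $\mathbb E\varphi(\cdot,q_Z)$ is weakly continuous and $G(q)\ge\inf G$. It follows that $\limsup\|\hat q_N\|\le\|q\|$, so the convergence is strong and $q$ minimises $G$. By clause (iii-a),
$$M_P([q])\le G(q)=\inf M_P.$$
By Assumption 4(a), $[q]=\mathfrak s(P)$. Every subsequence has such a further subsequence, which proves the claim. ∎
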